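# The Limits of Hashing Beyond Parity: Black-Box Counting Fails with Polynomially Many Small-Weight Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based inference estimates the size of a set $S\subseteq\{-1,1\}^n$ by asking a solver whether $S$ survives additional constraints. Parity constraints give constant-factor estimates but are hard on solvers, and MAJORITY and TRIBES constraints have been proposed as replacements. We prove a nearly maximal worst-case lower bound for all black-box uses of such constraints. Let each query consist of polynomially many linear inequalities with polynomially bounded integer coefficients, together with a constant-depth formula of polynomial size, all on the original variables. Then, for some $g_0=n^{1-o(1)}$, even $e^{g_0}$ adaptive queries do not suffice to estimate $|S|$ within a factor $e^{g_0}$. The inequalities may have any length and may be correlated arbitrarily. The proof rests on a new inequality: if a system of this kind supports a distribution that is close to uniform after a sufficiently sparse random erasure, then the system has large volume.

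## 1 Introduction

Model counting and discrete integration can be reduced to search. One adds random constraints to a model and records how many it withstands before becoming unsatisfiable. This idea of Sipser (1983), Stockmeyer (1985) and Valiant & Vazirani (1986) underlies practical algorithms such as ApproxMC (Chakraborty et al., 2013) and WISH (Ermon et al., 2013). Their guarantees come from long parity constraints, and so does much of their cost. A substantial literature therefore studies shorter parities (Zhao et al., 2016; Achlioptas & Theodoropoulos, 2017; Meel & Akshay, 2020).

Achim, Sabharwal & Ermon (2016) asked whether parity can be replaced by constraints that solvers handle natively. They related the collision probabilities of a hash family to the Fourier spectrum of a template, and proposed two templates: MAJORITY, a linear inequality, and TRIBES, a small DNF. These gave fast and often accurate lower bounds on the count, but no matching upper bounds.

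Their analysis concerns constraints drawn independently, and correlated constraints can behave very differently. Two opposing majorities form an equation, which is highly sensitive to noise. An equation with exponentially large coefficients is as good as a system of parities. An adaptive algorithm can also tailor its constraints to the solutions it has seen. Thus the spectrum of one constraint does not settle whether linear constraints with small coefficients can support approximate counting.

We show that they cannot, when the model is accessed only through the solver. Suppose each query has $m$ inequalities with integer coefficients of magnitude at most $W$, and a constant-depth formula of size $m$. Put $L=\ln(nmW)$, assume that $L$ is at most a small constant times $(\ln n)^{4/3}$, and let
$$g_0=n\,e^{-O(L^{3/4})}.$$
Then no randomized algorithm making $e^{g_0}$ adaptive queries estimates the size of every set within a factor $e^{g_0}$ (Theorem 2). For polynomial $m$ and $W$ we have $g_0=n^{1-o(1)}$. This is optimal up to the $o(1)$, since the constant answer $2^{n/2}$ is within a factor $2^{n/2}$ for every nonempty set. The bound extends to sampling, and to queries with up to $g_0/2$ auxiliary Boolean variables.

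Size estimation with restricted queries was studied by Stockmeyer (1985) and by Ron & Tsur (2014), who prove lower bounds for interval queries. We borrow their device of hiding a dense piece of the set among decoys. The difficulty is to show that no query can avoid the decoys and still find the dense piece. This concerns polytopes of exponentially small volume. The surface area and sensitivity bounds for intersections of halfspaces (Nazarov, 2003; Kane, 2014; O'Donnell et al., 2019) have additive errors that are much larger than such volumes. Our main technical result, Theorem 1, works on the scale of log-volume. To our knowledge, no superpolynomial lower bound for counting with adaptive MAJORITY queries was known.

## 2 Preliminaries

### 2.1 Inference by Constrained Queries

Let $\Omega=\{-1,1\}^n$ and $\mathrm{vol}(Q)=|Q|/2^n$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. Fix a depth $\Delta\ge3$. Constants may depend on $\Delta$, and $n$ is always sufficiently large.

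**Definition 1 (System).** *An $(m,W)$-system is a set*
$$Q=\{x\in\Omega:\ a_i\cdot x\le b_i\text{ for }i=1,\dots,m,\text{ and }\Gamma(x)\text{ is true}\},$$
*where $a_i\in\mathbb Z^n$, $\|a_i\|_\infty\le W$, $b_i\in\mathbb Z$, and $\Gamma$ is an AND/OR formula over literals, with unbounded fan-in, depth at most $\Delta$ and size at most $m$. Here $m,W\ge1$, and we write $L=\ln(nmW)$.*

Any conjunction of polynomially many MAJORITY constraints, TRIBES constraints, cardinality constraints, clauses and XORs of length $O(\log n)$ is a $(\mathrm{poly}(n),1)$-system.

**Definition 2 (Black-Box Algorithm).** *A black-box algorithm accesses a nonempty set $S\subseteq\Omega$ only through queries. On query $Q$, the solver returns a point of $S\cap Q$ or reports that there is none. Queries may be randomized and adaptive, and computation between queries is unrestricted. The algorithm must succeed however the solver chooses its points.*

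A constrained MAP query to the weight function $1_S$ is a query of this type. Lower bounds in this model therefore also apply to partition functions.

### 2.2 Entropy and Random Restrictions

A *$\delta$-random subset* contains each element independently with probability $\delta$. A *$\delta$-random restriction* leaves a $\delta$-random set of variables free and assigns the others uniformly.

**Definition 3 (Erasure Deficiency).** *For a random point $x\in\Omega$ and an independent $\delta$-random $F\subseteq[n]$, let*
$$\mathrm{def}_\delta(x)=(1-\delta)n\ln2-H(x_{F^c}\mid F).$$

This is the KL divergence of the restriction $(F,x_{F^c})$ from a $\delta$-random restriction. It is at most $1$ for a uniform solution of a typical system of $\delta n/4$ dense parity constraints, when $\delta n$ is large. So parity constraints remove a great deal of volume while leaving almost no trace after erasure.

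We use Pinsker's inequality, the bound $\mathrm{KL}(\mu\|\nu)\ge\sum_z(\sqrt{\mu(z)}-\sqrt{\nu(z)})^2$, and the standard inequalities
$$\mathbb E_\mu f\le \mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^f,\tag{1}$$
$$\mu(A)\le\frac{\mathrm{KL}(\mu\|\nu)+\ln2}{\ln(1/\nu(A))}.\tag{2}$$
We also use Bennett's inequality. If $X$ is a sum of independent centered variables of magnitude at most $1$ and $\mathrm{Var}\,X\le v$, then $\Pr[|X|\ge s]\le2(ev/s)^s$.

Finally, we need the following descendant of Håstad's switching lemma.

**Proposition 1 (Criticality; Harsha, Molli & Shankar, 2023).** *For each fixed depth there is a constant $A$ such that every formula of that depth and size at most $s\ge3$ has the following property. After a $p$-random restriction, its decision-tree depth is at least $\ell$ with probability at most $(pA(\ln s)^A)^\ell$.*

## 3 Erasure Deficiency and Volume

**Theorem 1 (Deficiency Controls Volume).** *There is a constant $C$ such that the following holds with $K=\exp(CL^{3/4})$. Let $x$ be a random point supported on an $(m,W)$-system $Q$. If $\delta\le1/K$, $t\ge1$ and $\mathrm{def}_\delta(x)\le t$, then*
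$$\mathrm{vol}(Q)\ge e^{-Kt}.$$

The proof reveals information about $x$ until the left side of every inequality is distributed as an idealized model predicts. A potential function shows that few steps are needed. Since $x$ always satisfies the inequality, either the left side is then nearly determined by a few coordinates, or the threshold lies far out in its tail. Repeating this test makes it very unlikely that $x$ stays close to such a threshold. We can then change $x$ in many ways without leaving $Q$.

The ingredients have precedents. Revealing coordinates to remove correlations is due to Montanari (2008) and Raghavendra & Tan (2012). Revealing noisy linear measurements is a form of stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022). Splitting a Rademacher sum into its largest terms and a remainder follows Montgomery-Smith (1990).

Throughout this section, set
$$w=\lceil\sqrt L\rceil,\quad \alpha=e^{-4w},\quad N=10^5w,\quad R=\lceil2L^{1/4}\rceil,$$
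$$\vartheta=e^{-L^{3/4}},\quad\varepsilon=\vartheta^2,\quad\kappa=\vartheta^9,\quad p=2^{RN}\delta .$$
Since $RN=O(L^{3/4})$, taking $C$ large ensures $p\le\vartheta^{10}$. No implied constant below depends on $C$. Note that $L$, $2^N$ and $1/\alpha$ are all $\vartheta^{-o(1)}$.

### 3.1 The Revealing Process

Let $G_0=[n]$ and let $G_{s+1}$ be a $\frac12$-random subset of $G_s$. Let $F$ be a $p$-random subset of $G_{RN}$. These sets are independent of $x$, and $F$ is a $\delta$-random subset of $[n]$.

The process has $R$ *rounds* of $N$ *stages* each. Every stage reveals the next set $G_s$, and $F$ is never revealed. Let $\mathcal H$ denote the history so far and $G$ the last revealed set. Given $\mathcal H$, the set $F$ is a random subset of $G$ with rate at most $p$, independent of $x$.

To *pin* a coordinate is to reveal its value. Let $V$ be the set of unpinned coordinates. To *measure* a vector $v$ is to reveal $y=v\cdot x+\varepsilon\xi$, where $\xi$ is a fresh standard normal variable.

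**Active inequalities.** For $\rho=0,\dots,R$, put $M_\rho=W\sqrt n\,\vartheta^\rho$. Let $\mathcal U_\rho$ be the span of the unit vectors of the coordinates pinned before round $\rho$ and of those $a_i$ for which $a_i\cdot x$ was revealed exactly before round $\rho$. The rounds are numbered $0,\dots,R-1$, and $\rho=R$ refers to the end of the process. Inequality $i$ is *active at level $\rho$* if
$$a_i=u_i+M_\rho(h_i+r_i),\qquad u_i\in\mathcal U_\rho,\quad|\mathrm{supp}\,h_i|\le w,\quad\|r_i\|\le1.\tag{3}$$
Every inequality is active at level $0$.

At the start of round $\rho$, fix a decomposition (3) for each inequality active at that level. The value $u_i\cdot x$ is known. At any later moment of the round, define the *heavy set* and the *light part* by
$$J_i=V\cap\big(\mathrm{supp}\,h_i\cup\{l:r_i(l)^2>\kappa\}\big),\qquad v_i=r_i|_{V\setminus J_i}.$$
Then $|J_i|\le2/\kappa$, $\|v_i\|\le1$ and $\|v_i\|_\infty^2\le\kappa$.

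**The Gaussian model.** Let $(v^j,y_j)$ be the measurements made so far in the current round. For $z\in\mathbb R^V$, extended by the pinned values, put
$$\mathcal E(z)=\sum_j\frac{(v^j\cdot z-y_j)^2}{2\varepsilon^2},\qquad Z=\mathbb E_{z\sim\mathcal N(0,I_V)}\,e^{-\mathcal E(z)}.$$
The *Gaussian model* is the law with density $e^{-\mathcal E}/Z$ relative to $\mathcal N(0,I_V)$. It is the posterior that these measurements would give if the unpinned coordinates had a standard normal prior. In particular, it predicts a distribution for any new measurement.

**A stage.** Repeat the following steps, in a fixed order of priority, while one of them applies to an active inequality $i$ that has not been marked in this round.

- **(P)** If $|J_i|\ln2-H(x_{J_i}\mid\mathcal H)>\alpha^2$, pin $J_i$.
- **(M)** Consider pinning $J_i$ and then measuring $v_i$. Take the KL divergence of the true conditional law of this measurement from the law predicted after the pinning, and average it over $x_{J_i}$. If the result exceeds $\alpha^2$, carry out both operations and *mark* $i$. Then pin every $l\in V$ whose load exceeds $\kappa$.

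Here and below, conditioning on $\mathcal H$ means conditioning on its realized value. The *load* of $l$ is $\sum v(l)^2$, summed over the vectors measured in the M-steps of the round.

When neither step applies, *close* the stage. Reveal the next set $G_s$, pin $V\setminus G_s$, and repeat once, with fresh noise, every measurement made so far in the round, including earlier repetitions.

After $N$ stages, end the round by revealing $a_i\cdot x$ exactly for every marked $i$. The number of steps is bounded, because a P-step pins a new coordinate and an M-step marks a new inequality.

### 3.2 The Cost of the Process

We first compare a sign with a Gaussian, in the manner of Lindeberg's replacement argument.

**Lemma 1 (Signs vs. Gaussians).** *For $h\in\mathbb R$ and $0\le\lambda\le1/10$,*
$$\mathbb E_{z\sim\{-1,1\}}\,e^{hz-\lambda z^2/2}\le e^{2\lambda^2}\,\mathbb E_{z\sim\mathcal N(0,1)}\,e^{hz-\lambda z^2/2}.$$

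*Proof.* The two expectations are $e^{-\lambda/2}\cosh h$ and $(1+\lambda)^{-1/2}e^{h^2/(2+2\lambda)}$. We have $(1+\lambda)^{-1/2}\ge e^{-\lambda/2}$ and $\ln\cosh h\le h^2/2-\min(h^2,h^4)/20$. So the logarithm of their ratio is at most $\lambda h^2/2-\min(h^2,h^4)/20\le2\lambda^2$. □

Define the remaining deficiency, a nonnegative function of the history, by
$$D=\mathbb E_F\big[\,|V\setminus F|\ln2-H(x_{V\setminus F}\mid\mathcal H,F)\ \big|\ \mathcal H\big].$$
Initially $D\le t$.

**Lemma 2 (The Process Is Short).** *There is $t_1=t\,e^{O(L^{3/4})}$, with $t_1\ge t$, that bounds the expectations of the final value of $D$, the number of inequalities ever marked, and the number of coordinates pinned in P- and M-steps.*

*Proof.* Consider one round, with $k$ M-steps and $k'$ P-steps. It makes at most $2^Nk$ measurements. The total load is at most $k$, so its steps pin at most $3(k+k')/\kappa$ coordinates.

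For a coordinate $l$ that is unpinned at the start of the round, let $\lambda_l=\sum_jv^j(l)^2/\varepsilon^2$, evaluated when $l$ is pinned, or after the last stage if it is not. The load of an unpinned coordinate never exceeds $2\kappa$. Hence
$$\lambda_l\le\frac{2^{N+1}\kappa}{\varepsilon^2}=\vartheta^{5-o(1)},\qquad\sum_l\lambda_l\le\frac{2^Nk}{\varepsilon^2},\qquad\sum_l\lambda_l^2\le\vartheta^{1-o(1)}k.\tag{4}$$

We track $D$ and the potential
$$\Phi=D+\mathbb E[\mathcal E(x)\mid\mathcal H]+\ln Z,$$
which equals $D$ at the start of the round. All changes below are conditional expectations given the history. Revealing a set $G_s$ changes neither quantity.

*Pinning a set $J$.* Let $d(J)=|J|\ln2-H(x_J\mid\mathcal H)$. For each $F$,
$$H(x_{V\setminus(F\cup J)}\mid x_J)\ge H(x_{V\setminus F})-H(x_J),$$
where the left side is averaged over $x_J$. So $D$ increases by at most $p|J\cap G|-d(J)$.

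Apply Lemma 1 to the coordinates of $J$ one at a time. It shows that the new $Z$, averaged over uniform values on $J$, is at most $Z\exp(2\sum_{l\in J}\lambda_l^2)$. By (1), $\ln Z$ increases by at most $d(J)+2\sum_{l\in J}\lambda_l^2$. Thus $\Phi$ increases by at most
$$p|J\cap G|+2\sum_{l\in J}\lambda_l^2.$$
For the pinning that closes a stage, $J\cap G$ is empty.

*Measuring a vector.* Let $H(y)$ be the conditional differential entropy of the outcome and $q$ its predicted density. The increase in $D$ is at most
$$I(x;y\mid\mathcal H)=H(y)-\tfrac12\ln(2\pi e\varepsilon^2)\le\tfrac12\ln(1+n/\varepsilon^2)\le L.$$
The energy $\mathcal E(x)$ increases by $1/2$, and $Z$ is multiplied by $\sqrt{2\pi}\,\varepsilon q(y)$. Therefore $\Phi$ increases by at most
$$H(y)+\mathbb E\ln q(y)=-\mathrm{KL}(\text{law of }y\,\|\,q).$$
This is never positive. In an M-step its average over $x_{J_i}$ is below $-\alpha^2$.

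*A lower bound on $\Phi$.* Condition on the history after the last stage, and let $p'\le p$ be the rate of $F$ in $V$. Obtain $z$ from $x_V$ by redrawing each coordinate in $F\cap V$ independently from its own conditional marginal. By convexity, the divergence of $z$ from uniform is at most $D+p'\sum_{l\in V}d(\{l\})$. Subadditivity of entropy gives $(1-p')\sum_{l\in V}d(\{l\})\le D$. So this divergence is at most $(1+2p)D$.

The vectors $z$ and $x_V$ have the same mean, and
$$\mathrm{Cov}(z)=(1-p')^2\,\mathrm{Cov}(x_V)+\big(1-(1-p')^2\big)\,\mathrm{diag}\,\mathrm{Cov}(x_V)\preceq\mathrm{Cov}(x_V)+2pI.$$
Since $\mathcal E$ is a convex quadratic, $\mathbb E\,\mathcal E(z)\le\mathbb E\,\mathcal E(x)+p\sum_{l\in V}\lambda_l$. Apply (1) with $f=-\mathcal E$ and $\nu$ uniform, and then apply Lemma 1 to all of $V$. This gives
$$\Phi\ge-2pD-p\sum_{l\in V}\lambda_l-2\sum_{l\in V}\lambda_l^2.$$

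*Summing the changes.* Let $D_\rho$ and $D'$ be the expectations of $D$ at the start of the round and after its last stage. Put $\bar k=\mathbb Ek$ and $\bar k'=\mathbb Ek'$. Using (4) and $p\le\vartheta^{10}$, the bounds for $\Phi$ and $D$ give, respectively,
$$\alpha^2\bar k\le D_\rho+2pD'+\vartheta^{1-o(1)}(\bar k+\bar k'),\tag{5}$$
$$D'+\alpha^2\bar k'\le D_\rho+2^NL\bar k+3\vartheta(\bar k+\bar k').\tag{6}$$
By (6), both $D'$ and $\bar k'$ are at most $\vartheta^{-o(1)}(D_\rho+\bar k)$. Substituting in (5) gives $\bar k\le2D_\rho/\alpha^2$. Then (6) gives $D',\bar k'\le e^{O(\sqrt L)}D_\rho$.

Each exact value revealed at the end of the round has entropy at most $\ln(2nW+1)\le2L$. Hence $D_{\rho+1}\le D'+2L\bar k\le e^{O(\sqrt L)}D_\rho$. The lemma follows because $R\sqrt L$ and $\ln(1/\kappa)$ are $O(L^{3/4})$. □

### 3.3 The Effect on a Single Inequality

Call $f\in\mathbb R^n$ a *test vector* if $\|f\|_\infty\le1$ and $\|f\|^2\le w$. The *final cell* is the set of $x'\in\Omega$ with $u\cdot x'=u\cdot x$ for all $u\in\mathcal U_R$. It is determined by the final history.

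**Lemma 3 (Active or Secured).** *The final history determines a list of at most $mRN$ test vectors such that, with probability $1-o(1)$, every inequality $i$ has one of two properties:*

1. *It is active at level $R$.*
2. *It is* secured*: for some listed $f$, every $x'$ in the final cell with $f\cdot(x'-x)\le w/10$ satisfies $a_i\cdot x'\le b_i$.*

*Proof.* Fix a round $\rho$ and an inequality $i$ active at level $\rho$. We show that, except with probability $e^{-3L}$, it is secured or is active at level $\rho+1$. A union bound over inequalities and rounds then proves the lemma.

If $i$ is marked in the round, then $a_i\in\mathcal U_{\rho+1}$ and it is active at level $\rho+1$. So consider a stage that is about to close with $i$ unmarked, and condition on the history $\mathcal H$ at that moment.

*Step 1: A normal form.* Put $V'=V\setminus J_i$. Let $\xi=(\xi_j)$ be the noise variables of the round's measurements so far, and let $\mathbf e_j$ be the corresponding unit vectors. Project $(v_i,0)$ orthogonally onto the span of the vectors $(v^j|_{V'},\varepsilon\mathbf e_j)$, and let $\beta_j$ be the coefficients of the projection. Define
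$$c=\Big(h_i+r_i-\sum_j\beta_jv^j\Big)\Big|_V,\qquad\gamma=-\varepsilon\beta.$$
The residual of the projection is $(c_{V'},\gamma)$. Since $v^j\cdot x=y_j-\varepsilon\xi_j$, there is a number $\theta$, determined by $\mathcal H$, such that
$$(b_i-a_i\cdot x)/M_\rho=\theta-c\cdot x-\gamma\cdot\xi\ \ge0.\tag{7}$$
Each $v^j$ differs from $(a_{i'}-u_{i'})/M_\rho$, for some marked $i'$, only on pinned coordinates. Hence
$$a_i/M_\rho-c\in\mathcal U_{\rho+1}.\tag{8}$$

A measurement of $v_i$ with noise $\xi_0$ equals a known affine function of $x_{J_i}$ plus $c_{V'}\cdot x_{V'}+\gamma\cdot\xi+\varepsilon\xi_0$. The residual is orthogonal to all earlier measurements, so the Gaussian model predicts that this last sum is a centered normal variable. Neither (P) nor (M) applies. The chain rule and Pinsker's inequality therefore give:

> (∗) The pair $(x_{J_i},\ c_{V'}\cdot x_{V'}+\gamma\cdot\xi+\varepsilon\xi_0)$ is within total variation distance $\alpha$ of a uniform sign vector paired with an independent $\mathcal N(0,\|c_{V'}\|^2+\|\gamma\|^2+\varepsilon^2)$ variable.

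We call the latter distribution the *ideal law*.

Let $T$ consist of the $w$ coordinates of $J_i$ with the largest $|c_l|$, or all of $J_i$ if it has fewer. Let $c'$ be $c$ with the entries in $T$ set to zero, and put
$$\sigma^2=\|c'\|^2+\|\gamma\|^2,\qquad X=c'\cdot x+\gamma\cdot\xi,\qquad B=\sum_{l\in T}|c_l|.$$
If $\sigma\le\vartheta$, then (8) shows that $i$ is active at level $\rho+1$. Assume from now on that $\sigma>\vartheta$, and set
$$\eta=\max\Big(\sigma/\sqrt w,\ \max_{l\in J_i\setminus T}|c_l|\Big).$$
For $l\in V'$, Cauchy–Schwarz and (4) give $|c_l|\le\sqrt\kappa+\|\gamma\|\sqrt{\lambda_l}\le\sigma/\sqrt w$. So $f=c'/\eta$ is a test vector, and we add it to the list.

Call the stage *flat* if $\eta=\sigma/\sqrt w$, and *steep* otherwise. In a steep stage, $|T|=w$ and $|c_l|\ge\eta$ for all $l\in T$.

*Step 2: The threshold is far out.* We claim that
$$\theta\ge B-\eta\ \text{ always},\qquad\theta\ge B+(0.4w-1)\eta\ \text{ in a flat stage}.\tag{9}$$
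By (7), the event $c_T\cdot x_T+X+\varepsilon\xi_0>\theta+\eta$ requires $\varepsilon\xi_0>\eta$. This has probability at most $\alpha$, because $\eta/\varepsilon\ge1/(\vartheta\sqrt w)$. By (∗), the event has ideal probability at most $2\alpha<e^{-3w}$.

Under the ideal law, $Y=X+\varepsilon\xi_0$ is symmetric and independent of $x_T$. So $c_T\cdot x_T+Y\ge B$ with probability at least $2^{-w-1}$. This proves the first bound.

In a flat stage, $Y/\eta$ is a Rademacher sum with coefficients of magnitude at most $1$, plus an independent normal variable. Its variance lies between $w$ and $w+1$. Since $\ln\cosh h\ge0.43h^2$ for $|h|\le1$, we have
$$\mathbb E e^{Y/\eta}\ge e^{0.43w},\qquad\mathbb E e^{2Y/\eta}\le e^{2w+2}.$$
The Paley–Zygmund inequality gives $\Pr[Y\ge0.4w\eta]\ge e^{-2w}$. Thus $c_T\cdot x_T+Y\ge B+0.4w\eta$ with ideal probability at least $e^{-3w}$. This proves the second bound.

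*Step 3: A typical stage secures the inequality.* Call $l\in T$ *helpful* if $c_lx_l<0$ and $l$ is pinned when the stage closes. Suppose that $X\le w\eta/10$ and, if the stage is steep, that at least $w/8$ coordinates are helpful. For $x'$ in the final cell, (7) and (8) give
$$\frac{b_i-a_i\cdot x'}{M_\rho}=(\theta-B)+2\!\!\sum_{l\in T:\,c_lx'_l<0}\!\!|c_l|\ -X-c'\cdot(x'-x).$$
By (9), the first two terms total at least $(w/4-1)\eta$ in both kinds of stage. So the right side is at least $\eta\,(w/10-f\cdot(x'-x))$, and $i$ is secured.

*Step 4: Some stage is typical.* The value of $X$ is not part of the history, so one rare event could spoil many stages. To exclude this, we estimate $X$ from what is revealed when the stage closes. Let $G^+$ be the newly revealed set and $\xi'_j$ the noise in the repetition of measurement $j$. Put
$$\widehat X=2\sum_{l\in V\setminus G^+}c'_lx_l+\sum_j\gamma_j(\xi_j-\xi'_j).$$
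This is determined by the new history, since $\varepsilon(\xi_j-\xi_j')$ is the difference of two outcomes. Given $\mathcal H$ and $x$, the error $\widehat X-X$ is a Rademacher sum with coefficients $c'_lx_l$, minus the independent normal variable $\gamma\cdot\xi'$. It is subgaussian with variance proxy $\sigma^2\le w\eta^2$. Hence the event
$$A'=\{|\widehat X-X|>w\eta/30\}$$
satisfies $\Pr[A'\mid\mathcal H,x]\le2e^{-w/1800}$.

Let $A$ be the event that $\widehat X>w\eta/15$, or that the stage is steep and has fewer than $w/8$ helpful coordinates. By the symmetry of $\xi_0$ and (∗),
$$\Pr[X>w\eta/30\mid\mathcal H]\le2\Pr[X+\varepsilon\xi_0>w\eta/30\mid\mathcal H]\le2\alpha+2e^{-w/3600}.$$
In a steep stage, the number of helpful coordinates is within total variation distance $\alpha$ of $\mathrm{Bin}(w,1/4)$. So it is below $w/8$ with probability at most $\alpha+e^{-w/32}$. Altogether,
$$\Pr[A\mid\mathcal H]\le e^{-w/4000},\qquad\Pr[A'\mid\mathcal H,x]\le e^{-w/4000}.$$
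If neither event occurs, Step 3 secures $i$. In stages where $i$ is marked or $\sigma\le\vartheta$, declare both events empty.

Suppose that $i$ is neither secured nor active at level $\rho+1$. Then $A$ or $A'$ occurs in every stage of the round, so one of them occurs in at least $N/2$ stages. The events $A$ are adapted to the history, and the events $A'$ are adapted to the history together with $x$. For each kind, the conditional bounds therefore multiply over any fixed set of stages. The probability is at most
$$2\cdot2^Ne^{-wN/8000}\le e^{-3L}.\qquad\square$$

### 3.4 From One Solution to Many

*Proof of Theorem 1.* Let $\mathcal H$ and $V$ be final, and put $F_1=F\cap V$. Let $F_2$ be a $\frac p{1-p}$-random subset of $V\setminus F_1$, and put $V_0=V\setminus(F_1\cup F_2)$. Given $\mathcal H$, the pair $(F_1,F_2)$ is independent of $x$, and each of the two sets is a $p$-random subset of $V$. We will find many points of $Q$ that differ from $x$ only on $F_1$.

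*Active inequalities and the formula.* Suppose $i$ is active at level $R$. In (3), $|M_Rr_i\cdot x'|\le nW\vartheta^R<1/2$ for all $x'\in\Omega$. So on the final cell, $a_i\cdot x'$ is the integer nearest to $u_i\cdot x+M_Rh_i\cdot x'$. There, the inequality agrees with a function of at most $w$ coordinates.

Write these functions as CNFs, conjoin them with $\Gamma$, and substitute the pinned values. The resulting formula $\Psi$ is determined by $\mathcal H$, has constant depth and size at most $e^{2L}$, and accepts $x$.

Let $\ell=\lceil100t_1\rceil$. By Proposition 1, a $p$-random restriction leaves $\Psi$ with decision-tree depth at least $\ell$ with probability at most $e^{-\ell}$. Given $\mathcal H$, the restriction $(F_1,x_{V\setminus F_1})$ has divergence $D$ from a $p$-random one. By (2) and Lemma 2, with probability at least $0.98$ it leaves a decision tree of depth less than $\ell$. In that case, choose such a tree by a fixed rule and let $P\subseteq F_1$ be the set of coordinates it reads on $x$. Otherwise let $P=\emptyset$.

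*Secured inequalities.* Call $x'$ *balanced* if every listed test vector $f$ satisfies
$$\Big|\sum_{l\in F_1}f_lx'_l-\frac p{1-2p}\sum_{l\in V_0}f_lx_l\Big|\le\frac w{20}.$$
Take $x'=x$ and condition on $\mathcal H$ and $x$. The expression inside the absolute value is then a sum of independent centered terms of magnitude at most $1$, with variance at most $2pw$. By Bennett's inequality, $x$ fails to be balanced with probability at most
$$2mRN(40ep)^{w/20}=o(1).$$

*A class of solutions.* Let $\mathcal C$ be the set of balanced $x'$ that agree with $x$ outside $F_1$ and on $P$, and that satisfy
$$\sum_{l\in F_1}a_i(l)x'_l=\sum_{l\in F_1}a_i(l)x_l\quad\text{for every inequality }i\text{ ever marked}.\tag{10}$$
This set lies in the final cell. With probability at least $0.9$, the conclusion of Lemma 3 holds, the decision tree is shallow, and $x$ is balanced. In that case every $x'\in\mathcal C$ satisfies $\Psi$. It also satisfies $f\cdot(x'-x)\le w/10$ for all listed $f$, and hence all secured inequalities. So $\mathcal C\subseteq Q$.

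*The class is large.* Given $(\mathcal H,F_1,F_2)$, the vector $x_{V\setminus F_2}=(x_{V_0},x_{F_1})$ falls short of full entropy by $\mathbb ED\le t_1$ on average. By the chain rule, the same bound holds for $x_{F_1}$ when we also condition on $x_{V_0}$.

Now condition further on three pieces of data:

- the values in (10), with expected entropy at most $2Lt_1$;
- the pair $(P,x_P)$, with entropy at most $\ell\ln(2n+1)$;
- the bit recording whether $x$ is balanced.

These determine the projection of $\mathcal C$ to $F_1$. If $x$ is balanced, that projection contains $x_{F_1}$. Therefore
$$\mathbb E\Big[1\{x\text{ is balanced}\}\,\ln\frac{2^{|F_1|}}{|\mathcal C|}\Big]=O(Lt_1).$$
Every coordinate of $F\setminus F_1$ was pinned in a P- or M-step, so $\mathbb E|F\setminus F_1|\le t_1$. By Markov's inequality, there is $t_2=O(Lt_1)$ such that, with probability at least $1/2$, the set $Q$ has density at least $e^{-t_2}$ in the subcube $(F,x_{F^c})$.

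The law of this subcube has divergence at most $t$ from a $\delta$-random restriction. By (2), a $\delta$-random restriction has the same property with probability at least $e^{-2t}/4$. The expected density of $Q$ under a random restriction is $\mathrm{vol}(Q)$. Hence
$$\mathrm{vol}(Q)\ge\tfrac14e^{-t_2-2t}\ge e^{-Kt}$$
when $C$ is large enough. □

## 4 Consequences for Discrete Integration and Model Counting

A random system of slightly fewer than $d$ parity constraints has volume close to $2^{-d}$ and meets most subcubes of dimension $d$. Theorem 1 implies that $(m,W)$-systems are far from having this property. With $K$ as in that theorem, put
$$d=\lfloor n/K\rfloor,\qquad g=\frac d{(30LK)^2}.$$
We assume $L\le c_0(\ln n)^{4/3}$, with $c_0>0$ small enough that $g\ge\sqrt n$.

**Lemma 4 (Small Systems Miss Subcubes).** *An $(m,W)$-system $Q$ with $\mathrm{vol}(Q)\le2^{-d}e^g$ meets less than an $e^{-g}$ fraction of the $d$-dimensional subcubes of $\Omega$.*

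*Proof.* Suppose not. Choose a subcube uniformly among those that meet $Q$. Let $\widetilde F$ be its set of free coordinates, and let $x$ be its lexicographically first point in $Q$. The subcube and the pair $(x,\widetilde F)$ determine each other, so
$$H(x,\widetilde F)\ge\ln\tbinom nd+(n-d)\ln2-g.\tag{11}$$
Since $H(x)\le(n-d)\ln2+g$, we get $H(\widetilde F\mid x)\ge\ln\binom nd-2g$.

Let $\delta=d/n$ and let $F$ be a $\delta$-random set. Every set of size $d$ has probability $e^{-H(F)}$, and $H(F)\le\ln\binom nd+\ln(n+1)$. So the law of $\widetilde F$ given $x$ has average divergence at most $4g$ from the law of $F$.

We couple the two sets by the method of Marton (1986). Let $\pi_l$ be the probability that $l\in\widetilde F$, given $x$ and $\widetilde F\cap[l-1]$. Take independent uniform variables $U_l\in[0,1]$. Put $l$ in $\widetilde F$ if $U_l<\pi_l$, and in $F$ if $U_l<\delta$. Then $F$ is independent of $x$. By Cauchy–Schwarz and the chain rule for divergence,
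$$\mathbb E|F\triangle\widetilde F|=\sum_l\mathbb E|\pi_l-\delta|\le\Big(\sum_l\mathbb E(\sqrt{\pi_l}-\sqrt\delta)^2\Big)^{1/2}\Big(2\sum_l\mathbb E(\pi_l+\delta)\Big)^{1/2}\le4\sqrt{gd}.$$

The subcube can be recovered from $(F,x_{F^c})$ and the list of pairs $(l,x_l)$ with $l\in F\triangle\widetilde F$. This list has entropy at most $(4\sqrt{gd}+1)\ln(2n+1)\le10L\sqrt{gd}$. By (11),
$$\mathrm{def}_\delta(x)\le g+\ln(n+1)+10L\sqrt{gd}\le11L\sqrt{gd}.$$
Theorem 1 now gives $d\ln2-g\le11LK\sqrt{gd}=11d/30$, a contradiction. □

**Theorem 2 (Black-Box Counting and Sampling).** *There are constants $c_0,C_0>0$ with the following property. Suppose $L=\ln(nmW)\le c_0(\ln n)^{4/3}$, and put $g_0=n\exp(-C_0L^{3/4})$. Consider a black-box algorithm that makes at most $e^{g_0}$ queries, each an $(m,W)$-system.*

1. *If it outputs a number, then for some nonempty $S$ the output is within a factor $e^{g_0}$ of $|S|$ with probability at most $1/2+o(1)$.*
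2. *If it outputs a point, then for some nonempty $S$ the output has total variation distance $1-o(1)$ from the uniform distribution on $S$.*
3. *If its queries are nonadaptive, the set $S$ in both statements can be taken to be an affine subspace over $\mathbb F_2$, or the union of one with a subcube.*

*Proof.* Choose $C_0$ so that $g_0\le g/7$. Call a system *large* if its volume exceeds $2^{-d}e^g$, and *small* otherwise.

Form $S_0$ by including each point of $\Omega$ independently with probability $2^{d-n}e^{-g/2}$. It misses a given large system with probability at most $\exp(-e^{g/2})$. There are only $\exp(e^{O(L)})$ systems, since we may assume $|b_i|\le nW+1$. By a union bound and Markov's inequality, we can fix a set $S_0$ that meets every large system and has $1\le|S_0|\le2^de^{-g/3}$.

Let $\Sigma$ be a uniformly random subcube of dimension $d$, and put $S_1=S_0\cup\Sigma$. On both inputs, let the solver return the first point of $S_0\cap Q$ whenever there is one.

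Fix the algorithm's random choices and run it on $S_0$. The resulting queries do not depend on $\Sigma$. A large query receives the same answer on $S_0$ and $S_1$, and so does a small query that misses $\Sigma$. By Lemma 4, the two runs coincide except with probability $e^{g_0-g}=o(1)$.

Since $|S_1|/|S_0|\ge e^{g/3}>e^{2g_0}$, no number is within a factor $e^{g_0}$ of both sizes. So the success probability on $S_0$ and the average success probability on $S_1$ sum to at most $1+o(1)$. This proves statement 1.

A point output on $S_0$ lies in $\Sigma$ with probability $2^{d-n}$. So the point output on $S_1$ lies in $\Sigma$ with probability $o(1)$, although $\Sigma$ contains a $1-o(1)$ fraction of $S_1$. Fixing a suitable $\Sigma$ proves statement 2.

For statement 3, let $S_0$ instead be a uniformly random affine subspace whose size is within a factor $2$ of $2^de^{-g/2}$. The events that it contains two distinct points are nonpositively correlated. By Chebyshev's inequality, it misses a given large system with probability at most $2e^{-g/2}$. Nonadaptive queries are independent of $S_0$, so with probability $1-o(1)$ it meets all the large ones. The rest of the argument is unchanged, and we fix $S_0$ and $\Sigma$ by averaging. □

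Statement 3 applies to WISH with MAJORITY or TRIBES constraints. Its hard instances have short descriptions, and changing the joint distribution of the constraints does not remove them.

**Corollary 1 (Auxiliary Variables).** *Under the same bound on $L$, statements 1 and 2 also hold for algorithms that make at most $e^{g_0/2}$ queries, where each query may use up to $g_0/2$ existentially quantified Boolean variables in its inequalities and its formula.*

*Proof.* Each assignment to the auxiliary variables leaves an $(m,W)$-system. So each query can be simulated by at most $2^{g_0/2}$ ordinary ones. □

Some restriction on coefficients and on auxiliary variables is necessary. In $0/1$ coordinates, the subset-sum map $x\mapsto a\cdot x+b \bmod 2^j$, with uniform $a$ and $b$, is pairwise independent (cf. Impagliazzo & Naor, 1996). Each of its cells is a union of at most $n+1$ hyperplanes. Thus two inequalities with $O(n)$-bit coefficients per query suffice for constant-factor counting with polynomially many queries.

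Similarly, one parity constraint can be written as an equation with $O(\log n)$ auxiliary bits and coefficients of size $O(n)$. So $O(n\log n)$ auxiliary bits per query suffice. For polynomial $m$ and $W$, Corollary 1 shows that this number is optimal up to a factor $n^{o(1)}$.

## 5 Conclusion

We showed that a system of few small-weight inequalities and a shallow formula cannot remove much volume without leaving a trace that survives sparse random erasure. Consequently, black-box algorithms whose queries are systems of polynomial size and weight on the original variables have worst-case error $2^{n^{1-o(1)}}$, even with $2^{n^{1-o(1)}}$ adaptive queries. The good empirical behavior of MAJORITY and TRIBES hashing must therefore depend on properties of the models being counted.

The results are asymptotic, and we have not optimized the constants. They do not cover algorithms that inspect the description of the model, or queries with continuous auxiliary variables. The exact dependence on precision also remains open: with polynomially many inequalities and queries, coefficients of $o(\log^{4/3}n)$ bits fail and coefficients of $O(n)$ bits suffice.
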